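\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{Which means of the columns of a reciprocal matrix are efficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geometric means of the columns of a reciprocal matrix are always efficient.
We prove converses of this fact, with no smoothness assumptions. We show that
1) for $n\geq4$ alternatives, the geometric mean is the only anonymous,
efficient method that computes each weight from the corresponding row;
2) the strictly increasing means of four or more columns that are always
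efficient are the weighted geometric means, while for three columns there is
exactly one further family, which contains $(ab+bc+ca)/(a+b+c)$; and
3) the efficient vectors for a given matrix are closed under the geometric mean
if and only if they form a convex set, and this happens precisely for the
simple perturbed consistent matrices and for two exceptional families, of
orders $4$ and $5$. The last result settles a problem of Furtado and Johnson.
\end{abstract}

\section{Introduction\label{s1}}

In the Analytic Hierarchy Process \cite{Saaty}, ratio comparisons among $n$
alternatives are recorded in a \emph{reciprocal matrix}, a positive $n$-by-$n$
matrix $A=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$. Let $\PC_n$ be the
set of these matrices. If $a_{ij}=w_i/w_j$ for some positive vector $w$, then
$A$ is \emph{consistent} and $w$ is the obvious vector of weights. Otherwise a
vector has to be selected, and a minimal requirement is Pareto optimality. A
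positive vector $w$ is \emph{efficient} for $A$ if the only positive vectors
$v$ with
\[
\left|\frac{v_i}{v_j}-a_{ij}\right|\leq\left|\frac{w_i}{w_j}-a_{ij}\right|
\quad\text{for all }i,j
\]
are the multiples of $w$. We write $\E(A)$ for the set of efficient vectors.

Blanquero, Carrizosa and Conde \cite{BCC} showed that the Perron eigenvector
may be inefficient, whereas the entry-wise geometric mean of the columns is
always efficient. Furtado and Johnson extended the latter fact to every subset
of the columns \cite{FJ1}, and then to weighted geometric means \cite{FJ2}.
They also found two efficient vectors whose geometric mean is inefficient, and
asked when such a mean is efficient \cite{FJ1}. Later they wrote $\E(A)$ as a
finite union of convex sets \cite{FJ3}, and recorded as open the problem of
finding the matrices for which $\E(A)$ is itself convex \cite{FJ4}. Two
questions underlie this work. Which ways of averaging the columns are efficient
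for every matrix? And for which matrices may efficient vectors be averaged
freely? We address both.

A \emph{row method} assigns to each $A\in\PC_n$ the vector $w(A)$ with entries
\[
w_i(A)=F_i(a_{i1},\ldots,a_{in}),
\]
where $F_1,\ldots,F_n$ are arbitrary positive functions. It is
\emph{efficient} if $w(A)\in\E(A)$ for all $A\in\PC_n$, and \emph{anonymous}
if $w(PAP^T)$ is proportional to $Pw(A)$ for all $A$ and all permutation
matrices $P$. We prove that, for $n\geq4$, the geometric mean is the only
efficient anonymous row method. Without anonymity the answer is richer. Among
strictly increasing means, every mean of two columns is efficient, and only the
weighted geometric means of four or more columns are. For three columns there
is one additional family, given explicitly in (\ref{exc}).

Several characterizations of the geometric mean method are known
\cite{Bar,Cs18,Cs19,Fic}. Their axioms involve the multiplicative structure,
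through entry-wise powers, geometric aggregation of matrices or transformations
of triads. The closest to ours is that of Barzilai \cite{Bar}, who uses
dependence on a single row and correctness on consistent matrices, with the
weights normalized to have product $1$. When proportional vectors are
identified, as they are here, these two properties also hold for the arithmetic
mean of the columns (see \cite{CsB}), and indeed for every mean. Our result
shows that Pareto optimality is enough to exclude all the others.

We use the following terminology. A \emph{mean} of $k$ variables is a positive
function $M$ of $k$ positive variables that is homogeneous of degree $1$ and
nondecreasing in each variable. It is \emph{strict} if it is strictly
increasing in each variable. As scale is irrelevant, we do not require
$M(1,\ldots,1)=1$. Means are applied to vectors entry-wise. The columns of $A$
are $a_1,\ldots,a_n$, and $A[K]$ and $A(K)$ are the principal submatrices in
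which the indices in $K$ are kept and removed, respectively. The standard basis
vectors are $e_i$, and $\one$ is their sum.

Section \ref{s2} collects the known results that we need. In Section \ref{s3}
we derive from efficiency a condition on triads of alternatives. Anonymous
methods are treated in Section \ref{s4} (Theorem \ref{tanon}). In Section
\ref{s5} we solve the triad condition for three columns, and in Section
\ref{s6} we complete the classification of strict means (Theorem
\ref{tclass}). In Section \ref{s7} we list the matrices whose efficient vectors
are closed under a strict mean (Theorem \ref{tclosed}). Section \ref{s8}
contains concluding remarks.

\section{Technical background\label{s2}}

For $A\in\PC_n$ and a positive vector $w$, the digraph $G(A,w)$ has vertices
$1,\ldots,n$ and an edge $i\rightarrow j$, $i\neq j$, whenever
$w_i\geq a_{ij}w_j$.

\begin{theorem}
\label{tgraph}{\rm\cite{BCC}} We have $w\in\E(A)$ if and only if $G(A,w)$ is
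strongly connected.
\end{theorem}

In particular, $w$ is efficient if $w_i=a_{ij}w_j$ on all edges of a spanning
tree. This includes the columns of $A$. The set $\E(A)$ is closed among the
positive vectors, and $\E(SAS^{-1})=S\E(A)$ for every nonnegative monomial
matrix $S$ \cite{FJ1}.

\begin{theorem}
\label{twgm}{\rm\cite{FJ2}} Every weighted geometric mean of columns of $A$
belongs to $\E(A)$.
\end{theorem}

Let $Z_n(x)\in\PC_n$ have $x$ in position $1,n$, have $1/x$ in position $n,1$,
and have ones elsewhere. A matrix monomially similar to some $Z_n(x)$ is a
\emph{simple perturbed consistent matrix}. We allow $x=1$. Every matrix in
$\PC_3$ is of this kind.

\begin{theorem}
\label{tsimple}{\rm\cite{CFF}} For $n\geq3$ and $x\geq1$, the set
$\E(Z_n(x))$ is given by the inequalities $w_n\leq w_i\leq w_1\leq xw_n$,
$1<i<n$.
\end{theorem}

An inequality $w_i\geq\gamma w_j$ that holds for several vectors holds for any
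mean of them. Hence $\E(A)$ is closed under all means when $A$ is simple
perturbed consistent. In particular, every mean of the columns is efficient
when $n\leq3$.

In Section \ref{s5} we also need two results from analysis. The first is the
solution of the generalized associativity equation.

\begin{theorem}
\label{tassoc}{\rm(\cite{Mak}; see also \cite{Acz})} Let $f_1,\ldots,f_4$ be
continuous and strictly monotonic in each variable, and suppose that
\[
f_1(f_2(r,s),t)=f_3(r,f_4(s,t))
\]
on a product of three intervals. Then there are continuous strictly monotonic
functions $\alpha,\beta,\gamma,\delta_1,\delta_2,\chi$ such that
\begin{align*}
\delta_1(f_2(r,s))&=\alpha(r)+\beta(s), & \chi(f_1(u,t))&=\delta_1(u)+\gamma(t),\\
\delta_2(f_4(s,t))&=\beta(s)+\gamma(t), & \chi(f_3(r,v))&=\alpha(r)+\delta_2(v).
\end{align*}
\end{theorem}

\begin{theorem}
\label{tdir}{\rm\cite[Section 12.3 and Theorem 6.17]{GT}} Let $\Lambda$ be a
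smooth map from $\R^2$ to the positive definite $2$-by-$2$ matrices, constant
outside a compact set. For any disc and any continuous boundary values, the
equation $\tr(\Lambda(\nabla v)\nabla^2v)=0$ has a solution that is continuous
on the closed disc, takes these boundary values, and is $C^\infty$ inside.
\end{theorem}

\section{Basic facts on efficient row methods\label{s3}}

It is convenient to take logarithms. A mean $M$ corresponds to the function
$\varphi(y)=\log M(e^{y_1},\ldots,e^{y_k})$ on $\R^k$, which is nondecreasing
in each variable and satisfies $\varphi(y+c\one)=\varphi(y)+c$. We call such a
function an \emph{additive mean}. It is $1$-Lipschitz in the maximum norm.

Denote the $i$-th row of a matrix $b$ by $b_i$. We say that $\varphi$ satisfies
the \emph{triad condition} if
\begin{equation}
\min_{i\in T}\varphi(y+b_i)\leq\varphi(y)\leq\max_{i\in T}\varphi(y+b_i)
\label{T}
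\end{equation}
for every $y$, every set $T$ of three indices, and every skew-symmetric matrix
$b$ that vanishes outside $T\times T$.

\begin{lemma}
\label{lrow}Let $n\geq4$. Every efficient row method has the form
$w(A)=M(a_1,\ldots,a_n)$, where $M$ is a mean whose additive form satisfies the
triad condition.
\end{lemma}

\begin{proof}
The efficient vectors for the consistent matrix $[e^{y_j-y_i}]$ are the
multiples of $[e^{-y_i}]$. Therefore
\[
\varphi(y):=y_i+\log F_i(e^{y_1-y_i},\ldots,e^{y_n-y_i})
\]
does not depend on $i$. Clearly $\varphi(y+c\one)=\varphi(y)+c$, and each $F_i$
agrees, on rows whose $i$-th entry is $1$, with the function $M$ corresponding
to $\varphi$.

For $b$ skew-symmetric, let $A=[e^{b_{ij}+y_j-y_i}]$. Then
$\log w_i(A)=\varphi(y+b_i)-y_i$. After a diagonal similarity, we find that the
vector $[e^{\varphi(y+b_i)}]$ is efficient for $[e^{b_{ij}}]$. If
$b_{1n}=-b_{n1}=s>0$ are the only nonzero entries of $b$, Theorem \ref{tsimple}
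gives $\varphi(y+se_n)\geq\varphi(y)$. The same holds for every index, so $M$
is a mean.

Finally, let $b$ vanish outside $T\times T$. Then $\varphi(y+b_j)=\varphi(y)$
for $j\notin T$, and such $j$ exist. If the first inequality in (\ref{T})
failed, no edge of the associated digraph would enter $T$. If the second
failed, none would leave $T$. Either contradicts Theorem \ref{tgraph}.
\end{proof}

We shall use (\ref{T}) by comparing $\varphi$ with smooth functions, as in the
theory of viscosity solutions \cite{CIL}. For a positive vector $p\in\R^3$, let
$B=B(p)$ be the skew-symmetric matrix with $B_{ij}=1/(p_ip_j)$ for
$(i,j)=(1,2),(2,3),(3,1)$. Then $Bp=0$, and the rows of $B$ span $p^\perp$. For
a $C^2$ function $\zeta$ of three variables with positive gradient $p$, put
\[
L\zeta=\sum_{i=1}^3p_i\,B_i(\nabla^2\zeta)B_i^T.
\]

\begin{lemma}
\label{ltest}If $L\zeta(z)<0$, there are arbitrarily small skew-symmetric
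matrices $b$ with $\zeta(z+b_i)<\zeta(z)$ for $i=1,2,3$. The same holds with
both inequalities reversed.
\end{lemma}

\begin{proof}
Let $\ell=L\zeta(z)/(2p_1+2p_2+2p_3)$ and
$h_i=\ell-\frac12B_i(\nabla^2\zeta)B_i^T$. Then $h^Tp=0$, so the
skew-symmetric matrix $B'=(hp^T-ph^T)/p^Tp$ satisfies $B'p=h$. For
$b=\varepsilon B+\varepsilon^2B'$, Taylor's formula gives
$\zeta(z+b_i)-\zeta(z)=\varepsilon^2\ell+o(\varepsilon^2)$ for each $i$.
\end{proof}

\section{Anonymous row methods\label{s4}}

\begin{lemma}
\label{lsym}Let $\varphi$ be a symmetric additive mean of $k\geq4$ variables
that satisfies the triad condition. Then
$\varphi(y)=\varphi(0)+\frac1k\sum_iy_i$.
\end{lemma}

\begin{proof}
In (\ref{T}) take $y_1=y_2=y_3=0$ and $b_{12}=b_{23}=b_{31}=s$. The three
vectors $y+b_i$ are permutations of one another, so
\begin{equation}
\varphi(s,-s,0,y_4,\ldots,y_k)=\varphi(0,0,0,y_4,\ldots,y_k).\label{ap}
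\end{equation}
Now fix $y_5,\ldots,y_k$. For $z\in\R^3$ and $t\in\R$, put
\[
\psi(z)=\varphi(z_1,z_2,z_3,0,y_5,\ldots,y_k),\quad f(t)=\psi(t,0,0),\quad
\sigma(z)=z_1+z_2+z_3.
\]
Let $\Omega=\{z:z_i+z_j\geq0\text{ for all }i\neq j\}$. The sets
$\Omega\cap\{\sigma\leq C\}$ are compact. By (\ref{ap}) and symmetry,
$\psi(z)=f(\sigma(z))$ whenever some $z_i+z_j$, $i\neq j$, vanishes, and in
particular on $\partial\Omega$. We claim that this equality holds throughout
$\Omega$. Let $z^0\in\Omega$, $\lambda=\psi(z^0)$ and $\sigma_0=\sigma(z^0)$.

Suppose that $\lambda>f(\sigma_0)$. For small $\varepsilon>0$, let $z$
minimize $\zeta=\sigma-\varepsilon\Vert\cdot\Vert_2^2$ on the compact set
$\Omega\cap\{\psi\geq\lambda,\ \sigma\leq\sigma_0+1\}$. Then
$\sigma(z)\leq\sigma_0+O(\varepsilon)$, so $\sigma(z)<\sigma_0+1$ and
$f(\sigma(z))<\lambda$. The latter shows that $z\notin\partial\Omega$. Lemma
\ref{ltest} gives three points $z+b_i$, as close to $z$ as we wish, at which
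$\zeta$ is smaller. By (\ref{T}), $\psi\geq\lambda$ at one of them. This
contradicts the choice of $z$.

Suppose that $\lambda<f(\sigma_0)$. If $z\in\Omega$ has largest entry $z_1$,
then
\[
\psi(z)\geq\psi(z_1,-z_3,z_3)=f(z_1)\geq f(\sigma(z)/3).
\]
Hence $\Omega\cap\{\psi\leq\lambda\}$ is compact. A maximizer $z$ of
$\sigma+\varepsilon\Vert\cdot\Vert_2^2$ on this set has
$\sigma(z)\geq\sigma_0-O(\varepsilon)$, so $f(\sigma(z))>\lambda$ and
$z\notin\partial\Omega$. Lemma \ref{ltest} and (\ref{T}) again give a
contradiction. The claim follows.

Put $g(t)=\varphi(te_1)$. If $y\geq0$ has a zero entry and at least two
positive entries, the claim lets us reduce the number of positive entries
without changing $\varphi(y)$ or $\sum y_i$. So $\varphi(y)=g(\sum y_i)$ for
all $y\geq0$ with a zero entry. Since $-\varphi(-y)$ also satisfies the
hypotheses, the same is true for $y\leq0$ with a zero entry. Taking
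$y=t\one-te_1$, we get
\[
g((k-1)t)=t+g(-t),\qquad t\in\R.
\]
Thus the continuous function $\delta(t)=g(t)-t/k$ satisfies
$\delta(t)=\delta(-t/(k-1))$. By iteration, $\delta(t)=\delta(0)=\varphi(0)$.
For arbitrary $y$, apply the resulting formula to $y-(\min_iy_i)\one$.
\end{proof}

\begin{theorem}
\label{tanon}Let $n\geq4$. Up to a constant factor, the geometric mean of the
columns is the only efficient anonymous row method on $\PC_n$.
\end{theorem}

\begin{proof}
The geometric mean has these properties. Conversely, let $\varphi$ be as in
Lemma \ref{lrow}, and let $\varphi'$ be obtained from it by permuting the
variables. By anonymity, $\varphi$ and $\varphi'$ give proportional vectors for
every matrix. So $(\varphi-\varphi')(y+b_i)$ does not depend on $i$, for every
$y$ and every skew-symmetric $b$. Taking $b$ with a single pair of nonzero
entries shows that $\varphi-\varphi'$ is constant in each variable. It vanishes
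at $0$, so $\varphi$ is symmetric and Lemma \ref{lsym} applies.
\end{proof}

The bound $n\geq4$ is sharp, by the remark after Theorem \ref{tsimple}. The
theorem rules out, in every order $n\geq4$, all the other power means, as well
as row medians and trimmed geometric means.

\section{Means of three columns\label{s5}}

Throughout this section, $(i,j,k)$ is a cyclic permutation of $(1,2,3)$. For
$y\in\R^3$, let $t(y)$ be the vector with entries $t_i=y_j-y_k$.

For $q>0$ and nonzero nonnegative vectors $c,d\in\R^3$, consider
\begin{equation}
M(u_1,u_2,u_3)=\left(\frac{c_1(u_2u_3)^q+c_2(u_3u_1)^q+c_3(u_1u_2)^q}
{d_1u_1^q+d_2u_2^q+d_3u_3^q}\right)^{1/q}.\label{exc}
\end{equation}
Write $Y_i=u_i^q=e^{qy_i}$, and let $N(Y)$ and $D(Y)$ be the numerator and the
denominator. Differentiating the additive form $\varphi$ gives
$\partial_i\varphi=\frac{Y_1Y_2Y_3}{ND}R_i(y_j-y_k)$, where
\begin{equation}
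R_i(t)=c_kd_je^{qt}+c_jd_ke^{-qt}+c_jd_j+c_kd_k-c_id_i.\label{Rexc}
\end{equation}
So (\ref{exc}) is a strict mean exactly when $R_1,R_2,R_3$ are positive on
$\R$. In that case we call it \emph{exceptional}. If $c$ and $d$ are positive,
the condition is that the three numbers $\sqrt{c_id_i}$ satisfy the strict
triangle inequalities.

For $t\in\R^3$, let
\[
r_1=(0,-t_3,t_2),\qquad r_2=(t_3,0,-t_1),\qquad r_3=(-t_2,t_1,0)
\]
be the rows of a general skew-symmetric matrix. Given a strict additive mean
$\varphi$, put $x_i(t)=\varphi(r_i)$. This function does not depend on $t_i$,
increases with $t_j$ and decreases with $t_k$. Also
$x_i(t(y))=\varphi(y)-y_i$. Hence the identity
\begin{equation}
\varphi(-x(t))=0\label{key}
\end{equation}
always holds on the plane $t_1+t_2+t_3=0$, which corresponds to the consistent
matrices. Under the triad condition it holds for all $t$. To see this, take
$y=-x$ and $b_{lm}=r_{lm}-x_l+x_m$ in (\ref{T}). Then $y+b_l=r_l-x_l\one$, so
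both bounds are $0$.

\begin{lemma}
\label{lsuff}Let $M$ be a strict mean of $s\leq2$ variables, or an exceptional
mean, with $s=3$. Then $M(a_1,\ldots,a_s)\in\E(A)$ for all $A\in\PC_n$,
$n\geq s$.
\end{lemma}

\begin{proof}
Let $w=M(a_1,\ldots,a_s)$. We first show that
\begin{equation}
M(1/w_1,\ldots,1/w_s)=1.\label{keyM}
\end{equation}
For $s\leq2$ this follows from homogeneity, as $A[\{1,\ldots,s\}]$ is
consistent. For an exceptional mean we must prove (\ref{key}). The derivative
of $x_i$ along the vector field $(R_1(t_1),R_2(t_2),R_3(t_3))$ is
\[
R_j(t_j)\,\partial_k\varphi(r_i)-R_k(t_k)\,\partial_j\varphi(r_i)=0.
\]
Along a maximal trajectory all coordinates increase, and neither half of the
trajectory is bounded, because the field has no zeros. So each trajectory meets
the plane $t_1+t_2+t_3=0$, where (\ref{key}) holds. This proves (\ref{keyM}).

By the remark after Theorem \ref{tsimple}, the vertices $1,\ldots,s$ induce a
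strongly connected subgraph of $G(A,w)$. For $m>s$, (\ref{keyM}) gives
\[
M(w_m/w_1,\ldots,w_m/w_s)=w_m=M(a_{m1},\ldots,a_{ms}).
\]
So the differences $w_m/w_l-a_{ml}$, $l\leq s$, are neither all positive nor
all negative. Thus $m$ has edges to and from this subgraph, and $G(A,w)$ is
strongly connected.
\end{proof}

\begin{example}
\rm Let $q=1$ and $c=d=\one$, so that $M$ is the quotient of the second and
first elementary symmetric functions. For the following matrix from
\cite{FJ1},
\[
A=\begin{bmatrix}1&1&9&4\\1&1&1&4\\ \frac19&1&1&1\\ \frac14&\frac14&1&1\end{bmatrix},
\qquad
w=M(a_1,a_2,a_3)=\begin{bmatrix}19/11\\1\\11/19\\3/8\end{bmatrix},
\]
and $G(A,w)$ contains the cycle
$1\rightarrow4\rightarrow2\rightarrow3\rightarrow1$. With $c=d=\one$, the mean
(\ref{exc}) tends to the geometric mean as $q\rightarrow0$ and to the median as
$q\rightarrow\infty$. Since efficient sets are closed, the entry-wise median of
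any three columns of any reciprocal matrix is efficient.
\end{example}

We turn to the converse. The first step is to show that the triad condition
forces smoothness.

\begin{lemma}
\label{lreg}A strict additive mean $\varphi$ of three variables that satisfies
the triad condition is $C^\infty$ and has positive partial derivatives.
\end{lemma}

\begin{proof}
Fix $y^0$ and let $t^0=t(y^0)$. We work in sufficiently small neighborhoods of
these points. The letters $m,C$ denote positive constants, and $h>0$ is small.

\emph{Step 1: an additive representation.} By continuity and strict
monotonicity, the equations defining $x_1,x_3,x_2$ can be solved locally as
\[
t_2=f_2(t_3,x_1),\qquad t_1=f_1(t_2,x_3),\qquad t_1=f_3(t_3,x_2),
\]
and (\ref{key}) as $x_2=f_4(x_1,x_3)$. The variables $t_3,x_1,x_3$ range over a
full box, on which $f_1(f_2(t_3,x_1),x_3)=f_3(t_3,f_4(x_1,x_3))$. Theorem
\ref{tassoc}, with $(\theta_1,\theta_2,\theta_3)=(\chi,\delta_1,\alpha)$, gives
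\begin{equation}
x_i(t)=U_i\bigl(\theta_j(t_j)-\theta_k(t_k)\bigr)\label{add}
\end{equation}
near $t^0$, with all $U_i,\theta_i$ continuous and strictly monotonic. Since
$x_i$ increases with $t_j$ and decreases with $t_k$, the three $\theta_i$ are
monotonic in the same sense. Changing signs if necessary, we may take all six
functions to be increasing.

\emph{Step 2: the $U_i$ and $\theta_i$ are Lipschitz.} If $g$ is strictly
increasing on an interval, then for each small $h$ the interval contains some
$[s,s+h]$ with $g(s+h)-g(s)\geq mh$, where $m$ does not depend on $h$. This is
seen by adding consecutive increments.

Choose such an $s$ for $g=\theta_j$, on a small interval about $t_j^0$. For any
$\tau$ near $\tau^0=\theta_j(t_j^0)-\theta_k(t_k^0)$ there is $t_k$ with
$\theta_j(s)-\theta_k(t_k)=\tau$. As $x_i$ is $1$-Lipschitz in $t_j$,
(\ref{add}) gives $U_i(\tau+mh)-U_i(\tau)\leq h$. So $U_i$ is Lipschitz near
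$\tau^0$.

Next, let $s$ be any point near $t_j^0$ and let
$\eta=\theta_j(s+h)-\theta_j(s)$. Choose $\tau$ near $\tau^0$ with
$U_i(\tau+\eta)-U_i(\tau)\geq m\eta$, and choose $t_k$ as before. Then
$m\eta\leq h$. So $\theta_j$ is Lipschitz near $t_j^0$.

\emph{Step 3: the $\theta_i^{-1}$ are Lipschitz.} It suffices to treat
$\theta_3$. Let $s$ be near $t_3^0$, let $\eta=\theta_3(s+h)-\theta_3(s)$, and
start at $y=y^0+(s-t_3^0)e_1$. Increase $y_1$ by $h$. This fixes $y_2$ and
$t_1$ and moves $t_3$ from $s$ to $s+h$. Since $\varphi=y_2+x_2$, it increases
$\varphi$ by at most $C\eta$. Then increase $y_2$ by $h$. This fixes $y_1$ and
$t_2$ and returns $t_3$ to $s$. Since $\varphi=y_1+x_1$, it also increases
$\varphi$ by at most $C\eta$. Repeating these two moves
$\lceil\varepsilon/h\rceil$ times, for a fixed small $\varepsilon>0$, we obtain
\[
\varphi(y+\varepsilon e_1+\varepsilon e_2)-\varphi(y)\leq
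2C\eta\lceil\varepsilon/h\rceil .
\]
By strictness and continuity, the left side is bounded away from $0$. Hence
$\eta\geq mh$.

By Steps 2 and 3, the level curves of $x_i$ in the $(t_j,t_k)$-plane have
difference quotients bounded away from $0$ and $\infty$. So, wherever $\varphi$
is differentiable near $y^0$, each partial derivative is at most $C$ times any
other. Their sum is $1$, so each is at least some $m_0>0$. Because $\varphi$ is
Lipschitz, it follows that
\begin{equation}
\varphi(y+he_i)-\varphi(y)\geq m_0h\label{unif}
\end{equation}
for all $y$ near $y^0$.

\emph{Step 4: smoothness.} Write $\varphi(y)=y_3+u(y_1-y_3,y_2-y_3)$. To a
$C^2$ function $v(\xi_1,\xi_2)$ associate $\zeta(y)=y_3+v(y_1-y_3,y_2-y_3)$,
with gradient $p=(\partial_1v,\partial_2v,1-\partial_1v-\partial_2v)$. Where
$p$ is positive, $L\zeta$ has the form
\[
\mathcal{Q}v:=\tr(\Lambda(\nabla v)\nabla^2v)
\]
with $\Lambda$ smooth. Moreover $\Lambda$ is positive definite, since the rows
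of $B(p)$ span $p^\perp$, a complement of $\R\one$. We keep $\Lambda$ on the
compact triangle where all $p_i\geq m_0$ and modify it elsewhere so that
Theorem \ref{tdir} applies.

At a local extremum of $u-v$, (\ref{unif}) forces all $p_i\geq m_0$. Lemma
\ref{ltest} and (\ref{T}) then show that $\mathcal{Q}v\geq0$ at a local maximum
of $u-v$, and that $\mathcal{Q}v\leq0$ at a local minimum.

Let $v$ solve $\mathcal{Q}v=0$ in a small disc about the point corresponding to
$y^0$, with $v=u$ on the boundary. Suppose that $u>v$ somewhere. Then on a
slightly smaller closed disc the maximum of $u-v$ exceeds its boundary values,
and $\nabla^2v$ is bounded. On this disc, the function
$v_\varepsilon=v-\varepsilon e^{K\xi_1}$ satisfies
\[
\mathcal{Q}v_\varepsilon\leq\varepsilon e^{K\xi_1}(CK-mK^2)<0
\]
for a large $K$ independent of $\varepsilon>0$, because $\Lambda$ is Lipschitz
and uniformly positive definite. For small $\varepsilon$, the function
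$u-v_\varepsilon$ has an interior maximum, a contradiction. Thus $u\leq v$, and
similarly $u\geq v$. So $\varphi$ is smooth near $y^0$, and its partial
derivatives are positive by (\ref{unif}).
\end{proof}

\begin{theorem}
\label{tthree}A strict mean of three variables whose additive form satisfies
the triad condition is a multiple of a weighted geometric mean or is
exceptional.
\end{theorem}

\begin{proof}
By Lemma \ref{lreg} and (\ref{key}), the smooth map $t\mapsto x(t)$ has zero
Jacobian determinant. This says that
\[
\rho_1(t_2,t_3)\,\rho_2(t_3,t_1)\,\rho_3(t_1,t_2)=1\quad\text{on }\R^3,
\qquad\text{where }\rho_i=\frac{\partial_j\varphi(r_i)}{\partial_k\varphi(r_i)}.
\]
Put $R_2(t_2)=1/\rho_3(0,t_2)$ and $R_3(t_3)=\rho_2(t_3,0)$. Then
$\rho_1=R_2/R_3$, and $\rho_3R_2=R_3/\rho_2$ depends on $t_1$ only. Call it
$R_1(t_1)$. We have found smooth positive functions on $\R$ such that
\begin{equation}
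\nabla\varphi(y)\text{ is proportional to }
R=(R_1(t_1),R_2(t_2),R_3(t_3)),\qquad t=t(y).\label{grad}
\end{equation}
As the entries of $\nabla\varphi$ sum to $1$, the $R_i$ determine $\varphi$ up
to an additive constant. If they are all constant, $\varphi$ is affine and we
have a weighted geometric mean. Assume that they are not all constant.

By (\ref{grad}), $R\cdot\operatorname{curl}_yR=0$. With $S_i=R_j+R_k$, this
reads
\begin{equation}
E(t):=R_1'S_1+R_2'S_2+R_3'S_3=0\qquad\text{when }t_1+t_2+t_3=0.\label{E}
\end{equation}
In particular, at least two of the $R_i$ are nonconstant. We differentiate
along the plane. The equations $\partial_1E=\partial_2E=\partial_3E$ say that
\[
\nu:=S_iR_i''-R_j'R_k'
\]
is the same for all $i$. The equation
$(\partial_i-\partial_j)(\partial_i-\partial_k)E=0$ says that
\[
S_iR_i'''=R_j''(R_i'-R_k')+R_k''(R_i'-R_j').
\]
Multiply by $S_jS_k$, substitute $S_jR_j''=\nu+R_i'R_k'$ and
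$S_kR_k''=\nu+R_i'R_j'$, and use (\ref{E}). The result is
\[
S_1S_2S_3\,R_i'''=R_i'\sum_{l=1}^3S_l\bigl(\nu-(R_l')^2\bigr).
\]
Thus $R_i'''(t_i)=\kappa(t)R_i'(t_i)$ on the plane, with one function $\kappa$
for all $i$. Any two coordinates on the plane can be chosen independently. So
all the quotients $R_i'''/R_i'$, where defined, equal one constant $\kappa_0$.
Where $R_i'=0$ we also have $R_i'''=0$. Hence $R_i'''=\kappa_0R_i'$ on $\R$.

If $\kappa_0=0$, each $R_i$ is a positive polynomial of degree at most $2$. Its
coefficient $\alpha_i$ of $t^2$ is nonnegative, and at least two of the
$\alpha_i$ are positive. On the plane, the cubic part of $E$ is
$-2(\alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_3\alpha_1)t_1t_2t_3$. This
contradicts (\ref{E}).

So $\kappa_0=q^2\neq0$ and $R_i(t)=\lambda_ie^{qt}+\mu_ie^{-qt}+\beta_i$. Put
$s_i=(\beta_j+\beta_k)/2$. The six functions $e^{\pm qt_i}$ are linearly
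independent on the plane, and comparing their coefficients in (\ref{E}) gives
\begin{equation}
\lambda_is_i=\mu_j\mu_k,\qquad\mu_is_i=\lambda_j\lambda_k.\label{minors}
\end{equation}
If $q$ is imaginary, then $\mu_i=\overline{\lambda_i}$, and positivity gives
$\beta_i>2|\lambda_i|$. Then $s_i>|\lambda_j|+|\lambda_k|$, which contradicts
(\ref{minors}) for the largest $|\lambda_i|$.

Hence we may take $q>0$, and then all $\lambda_i,\mu_i\geq0$. Also $s_i\geq0$.
This follows from (\ref{minors}) if $R_i$ is nonconstant. If $R_i$ is constant,
(\ref{minors}) shows that each of $R_j,R_k$ contains just one exponential, so
$\beta_j,\beta_k\geq0$.

Define a nonnegative $3$-by-$3$ matrix $\Gamma$ by $\Gamma_{ii}=s_i$,
$\Gamma_{kj}=\lambda_i$ and $\Gamma_{jk}=\mu_i$. Equations (\ref{minors}) say
that its adjugate is diagonal. If $\Gamma$ had rank $3$, it would be diagonal,
and all $R_i$ would be constant. If it had rank $2$, its adjugate would be a
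nonzero multiple of some $e_ie_i^T$. Row $i$ and column $i$ of $\Gamma$ would
then vanish, and $R_j,R_k$ would be constant. So $\Gamma$ has rank $1$, and
$\Gamma=cd^T$ with $c,d\geq0$. Since $\beta_i=s_j+s_k-s_i$, the $R_i$ are the
functions (\ref{Rexc}). Therefore the mean is (\ref{exc}), up to a constant
factor that can be absorbed in $c$.
\end{proof}

\section{Means of any number of columns\label{s6}}

The exceptional means have no counterpart in more variables.

\begin{lemma}
\label{lfour}A strict additive mean $\varphi$ of $k\geq4$ variables that
satisfies the triad condition is affine.
\end{lemma}

\begin{proof}
Let $\Sigma=\{y:\varphi(y)=0\}$. It is connected, and any $k-1$ of the
variables are local coordinates on it. A nonempty subset of $\Sigma$ obtained
by fixing all but three variables will be called a \emph{slice}, and one
obtained by fixing all but two a \emph{curve}. We name them by their free
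indices.

Consider a slice $\{y\in\R^3:\varphi(y,z)=0\}$. Since it is nonempty, for each
$y\in\R^3$ there is a unique number $\psi(y)$ with
$\varphi(y-\psi(y)\one,z)=0$. The function $\psi$ is a strict additive mean and
has the same sign as $\varphi(\cdot,z)$. So it satisfies (\ref{T}) at its
zeros, and then everywhere by translation. By Theorem \ref{tthree}, the slice
is either a plane or an \emph{exceptional} surface $N(Y)=D(Y)$, with
$Y_i=e^{qy_i}$.

Suppose that all slices are planes. Locally on $\Sigma$, $y_1$ is then a
function of the other variables that is jointly affine in each pair of them,
and hence affine. So $\Sigma$ is a hyperplane and $\varphi$ is affine. It
remains to rule out an exceptional slice.

We first examine the curves in an exceptional $123$-slice. With $y_3$ fixed,
the equation is $\alpha Y_1Y_2+\beta Y_1+\gamma Y_2+\delta=0$, where
\[
\alpha=c_3,\quad\beta=c_2Y_3-d_1,\quad\gamma=c_1Y_3-d_2,\quad\delta=-d_3Y_3.
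\]
The curve is a strictly decreasing graph, so $\alpha\delta\neq\beta\gamma$ and
$Y_2$ is a nonconstant linear fractional function of $Y_1$. Its slope is
\[
\frac{dy_2}{dy_1}=\frac{\beta Y_1}{\beta Y_1+\delta}-\frac{\alpha Y_1}{\alpha Y_1+\gamma}.
\]
If $\beta=\gamma=0$, the curve is straight. The case $\alpha=\delta=0$ gives
slope $+1$ and cannot occur. In all other cases the slope, as a meromorphic
function of $y_1$, has poles, with residues $\pm1/q$. Thus \emph{a curve that
is not straight determines $q$}. Moreover, $\beta=\gamma=0$ for at most one
value of $y_3$. Otherwise $N/D$ would be a multiple of $Y_1Y_2/Y_3$, which is
not increasing. The same remarks apply to the other two families of curves.

Now suppose that some $123$-slice is exceptional, and keep $y_5,\ldots,y_k$
fixed from here on. Choose a point $y^*$ of the slice at which none of the
$12$-, $13$- and $23$-curves is straight. By continuity, this remains true at
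all points $y\in\Sigma$ near $y^*$. Each of the $123$-, $124$-, $134$- and
$234$-slices through $y$ contains one of these curves. So all four are
exceptional and have the same exponent $q(y)$. The $123$-slice depends only on
$y_4$, and the $124$-slice only on $y_3$. Hence $q(y)$ is a constant $q$ near
$y^*$.

In the variables $Y_i=e^{qy_i}$, the set $\Sigma$ is locally a graph
$Y_1=\Phi(Y_2,Y_3,Y_4)$, where $\Phi$ is a nonconstant linear fractional
function of each variable separately. Such a function is rational. Indeed, by
invariance of the cross ratio, $\Phi$ is a rational function of $Y_2$ and of
its values at three fixed choices of $Y_2$, and we may repeat the argument with
$Y_3$ and $Y_4$. Write $\Phi=P/Q$ in lowest terms. For generic values of two of
the variables, $P$ and $Q$ keep their degrees and remain coprime in the third.
So $\Pi=QY_1-P$ is a nonzero polynomial of degree at most $1$ in each variable,
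and it vanishes on $\Sigma$ near $y^*$.

Fix $l\leq4$ and a value of $Y_l$ near $Y_l^*$. Then $\Pi$ and the
corresponding polynomial $N-D$ vanish on a common piece of the slice. Some
irreducible factor of $N-D$ vanishes on an open part of this piece, and
therefore divides the specialized $\Pi$. This factor involves all three free
variables, because any two of them are local coordinates on the slice. Both
polynomials have degree at most $1$ in each variable, so both are constant
multiples of the factor. Now $N-D$ has no terms of degree $0$ or $3$. Letting
$Y_l$ vary, we see that no monomial of $\Pi$ has degree $0$ or $3$ in the
variables other than $Y_l$.

This holds for $l=1,2,3,4$, so $\Pi$ is homogeneous of degree $2$. Then $\Phi$
is homogeneous of degree $1$. But $\Phi$ is positive and decreasing in each
variable, a contradiction.
\end{proof}

\begin{theorem}
\label{tclass}Let $n\geq4$ and $k\leq n$, and let $M$ be a strict mean of $k$
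variables. Then $M(a_1,\ldots,a_k)\in\E(A)$ for every $A\in\PC_n$ if and only
if one of the following holds:
\begin{enumerate}
\item[(i)] $k\leq2$;
\item[(ii)] $M$ is a constant multiple of a weighted geometric mean;
\item[(iii)] $k=3$ and $M$ is an exceptional mean (\ref{exc}).
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is given by Theorem \ref{twgm} and Lemma \ref{lsuff}. Conversely,
for $k\geq3$, Lemma \ref{lrow} shows that the additive form of $M$ satisfies
the triad condition. Apply Theorem \ref{tthree} if $k=3$, and Lemma \ref{lfour}
if $k\geq4$.
\end{proof}

By permutation similarity, the first $k$ columns may be replaced by any $k$
distinct columns.

\section{Matrices whose efficient vectors are closed under means\label{s7}}

We now fix the matrix. Let $F(A)$ be the digraph of the \emph{forced} edges,
those that belong to $G(A,w)$ for every $w\in\E(A)$. Paths and cycles are taken
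in the complete digraph and have no repeated vertices, and cycles have length
at least $3$. The \emph{product} of a path or cycle is the product of the
entries of $A$ along it. The next lemma is closely related to the exact bounds
on the ratios $w_i/w_j$ in \cite{FJ5}.

\begin{lemma}
\label{lforced}The edge $i\rightarrow j$ is forced if and only if every cycle
containing it has product at most $1$.
\end{lemma}

\begin{proof}
The condition on cycles says that every path from $i$ to $j$ has product at
least $a_{ij}$. If it holds and $w\in\E(A)$, a path from $i$ to $j$ in $G(A,w)$
gives $w_i/w_j\geq a_{ij}$. If some path has a smaller product, extend it to a
spanning tree. The efficient vector determined by this tree has
$w_i/w_j<a_{ij}$.
\end{proof}

\begin{lemma}
\label{lclosed}If $F(A)$ is strongly connected, then $\E(A)$ is closed under
all means. If $\E(A)$ is closed under some strict mean of two variables, then
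$F(A)$ is strongly connected.
\end{lemma}

\begin{proof}
If $F(A)$ is strongly connected, then by Theorem \ref{tgraph} the set $\E(A)$
is defined by the inequalities $w_i\geq a_{ij}w_j$ for the forced edges. These
are preserved by means.

For the second statement we may assume that $A$ is inconsistent. Call
$\{i,j\}$ a \emph{tie} of $w$ if $w_i=a_{ij}w_j$. There is an efficient vector
with no ties. To construct one, take a $3$-cycle with product $\pi<1$, and
choose three entries with $w_i=\pi^{-1/3}a_{ij}w_j$ along it. To add an index
$m$, perturb the entries $w_l$ already chosen so that the numbers $a_{ml}w_l$
are distinct, and take $w_m$ strictly between two consecutive ones. (This is
the extension step of \cite{FJ1}.)

Suppose that no forced edge leaves a nonempty proper subset $S$ of the
vertices. Perturb $w$ so that the numbers $a_{ij}w_j/w_i$, for $i\in S$ and
$j\notin S$, are distinct. Multiply the entries indexed by $S$ by $t\in(0,1]$.
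For small $t$ no edge leaves $S$, so there is a least $t$ for which the
resulting vector $u$ is efficient. Then $u$ has exactly one tie $\{i,j\}$, with
$i\in S$ and $j\notin S$, and deleting $i\rightarrow j$ from $G(A,u)$ destroys
strong connectivity. Hence all vectors $v$ near $u$ with $v_i<a_{ij}v_j$ are
inefficient.

As $i\rightarrow j$ is not forced, some $v^{0}\in\E(A)$ has
$v^0_i<a_{ij}v^0_j$. Let $M$ be the given mean, scaled so that $M(1,1)=1$, and
put $v^{m+1}=M(u,v^m)$. These vectors are efficient, and
$v^m_i<a_{ij}v^m_j$ for all $m$ by strictness. Each sequence $v^m_l$ converges
monotonically to a fixed point of $M(u_l,\cdot)$, which by strictness is $u_l$.
So $v^m\rightarrow u$, a contradiction.
\end{proof}

For $x>0$, define the circulant reciprocal matrices
\[
C_4(x)=\begin{bmatrix}
1&x&1&x^{-1}\\ x^{-1}&1&x&1\\ 1&x^{-1}&1&x\\ x&1&x^{-1}&1
\end{bmatrix},\quad
C_5(x)=\begin{bmatrix}
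1&x^2&x^{-1}&x&x^{-2}\\
x^{-2}&1&x^2&x^{-1}&x\\
x&x^{-2}&1&x^2&x^{-1}\\
x^{-1}&x&x^{-2}&1&x^2\\
x^2&x^{-1}&x&x^{-2}&1
\end{bmatrix}.
\]

\begin{theorem}
\label{tclosed}For $A\in\PC_n$, $n\geq3$, the following are equivalent:
\begin{enumerate}
\item[(i)] the geometric mean of any two vectors in $\E(A)$ lies in $\E(A)$;
\item[(ii)] $\E(A)$ is convex;
\item[(iii)] $\E(A)$ is closed under some strict mean of two variables;
\item[(iv)] $\E(A)$ is closed under all means;
\item[(v)] $A$ is monomially similar to $Z_n(x)$, $C_4(x)$ or $C_5(x)$, for
some $x>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (iv) implies (i) and (ii), and each of these implies (iii). By Lemma
\ref{lclosed}, all four are equivalent to the strong connectivity of $F(A)$.

Assume (v). The case of $Z_n(x)$ was noted after Theorem \ref{tsimple}. For the
circulants we may assume that $x\leq1$, by reversing the order of the indices,
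and it suffices to show that $1\rightarrow2$ is forced. In $C_4(x)$ the cycles
through this edge have products $x^2,x^2,x^4$ and $1$. In $C_5(x)$ the exponent
of $x$ on the edge $i\rightarrow j$ is congruent to $2(j-i)$ modulo $5$, so the
exponent of every cycle is a multiple of $5$. In a cycle through
$1\rightarrow2$, the two neighboring edges differ from $2\rightarrow1$ and so
have exponent at least $-1$. The total is at least $2-1-1-2-2=-4$, and
therefore at least $0$. In both cases Lemma \ref{lforced} applies.

Conversely, let $F(A)$ be strongly connected. We may assume that $n\geq4$ and
that $A$ is inconsistent. We use two observations.
\begin{enumerate}
\item[(a)] A cycle that contains one forced edge and the reverse of another has
product $1$. This follows from Lemma \ref{lforced}.
\item[(b)] If, for two distinct vertices $r,s\in K$, all paths from $r$ to $s$
within $K$ have the same product, then $A[K]$ is consistent. Indeed, the paths
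of length at most $3$ give $a_{kl}=a_{ks}/a_{ls}$ for all $k,l\in K$.
\end{enumerate}
By Lemma \ref{lforced} and (b), an edge and its reverse cannot both be forced.

Suppose first that some vertex $v$ has two outgoing or two incoming forced
edges, with other ends $r$ and $s$. By (a), all paths from $r$ to $s$ that
avoid $v$ have the same product. So $A(\{v\})$ is consistent, and after a
diagonal similarity all its entries are $1$. Put $\gamma_k=a_{kv}$ for
$k\neq v$. A cycle $v\rightarrow k\rightarrow\cdots\rightarrow l\rightarrow v$
has product $\gamma_l/\gamma_k$. Thus, if $v\rightarrow k$ is forced then
$\gamma_k$ is maximal, and if $l\rightarrow v$ is forced then $\gamma_l$ is
minimal. If a forced edge $i\rightarrow j$ avoids $v$, then
$\gamma_l\leq\gamma_k$ for all distinct $k\neq j$ and $l\neq i$. So $\gamma_i$
is maximal, $\gamma_j$ is minimal, and the remaining $\gamma_k$ are equal to
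one another. Such an edge exists, because $F(A)$ contains a cycle of length at
least $3$. Also, every vertex lies on a forced edge, so every $\gamma_k$ is
maximal or minimal. It follows that all but one of the $\gamma_k$ are equal,
and $A$ is simple perturbed consistent.

Otherwise $F(A)$ is a Hamiltonian cycle, say
$1\rightarrow2\rightarrow\cdots\rightarrow n\rightarrow1$. Read indices modulo
$n$, and let $i,j$ be distinct and not adjacent on this cycle. By (a), every
cycle of the form
\[
i\rightarrow i+1\rightarrow\cdots\rightarrow j+1\rightarrow j\rightarrow i
\]
has product $1$. By (b), $A(\{i,j\})$ is consistent. If $n\geq6$, the
complement of any three vertices contains a nonadjacent pair, so $A$ would be
consistent. Hence $n$ is $4$ or $5$. By a diagonal similarity, make all the
entries $a_{i,i+1}$ equal. The cycles of length $4$ of the above form then give
$a_{i+1,j+1}=a_{ij}$, so $A$ is a circulant. If $n=4$, then $a_{13}=a_{31}=1$
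and $A=C_4(a_{12})$. If $n=5$, the consistency of $A(\{3,5\})$ gives
$a_{12}a_{13}^2=1$, and $A=C_5(1/a_{13})$.
\end{proof}

Convexity was known for $Z_n(x)$ \cite{FJ4}. For $C_4(x)$ it also follows from
\cite{FJ3}, since at most one Hamiltonian cycle has product less than $1$.

\section{Conclusions\label{s8}}

Efficiency is usually regarded as a minimal requirement on a vector of weights.
For methods that work row by row, it turns out to be very restrictive. With
four or more alternatives, efficiency and anonymity leave only the geometric
mean. Without anonymity, the strict means that are always efficient are the
weighted geometric means, the means of at most two columns, and the exceptional
means of three columns. We have not classified the means that are neither
symmetric nor strict in the variables on which they depend.

For a fixed matrix the choice of mean is immaterial: if one strict mean of two
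variables preserves efficiency, then every mean does. For $n\geq6$ this happens
only when the matrix can be made consistent by changing at most one comparison.
For every other matrix of order at least $6$, and every strict mean of two
variables, there are two efficient vectors whose mean is inefficient.

\end{document}
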